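# Semi-random Graph Partitioning with Arbitrary Noise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Makarychev, Makarychev and Vijayaraghavan considered graphs with a planted bisection in which every crossing pair becomes an edge with probability $\varepsilon$. An adversary then chooses the edges inside the two sides and deletes any crossing edges. Their algorithm finds a balanced cut of cost $O(\varepsilon n^2+n\sqrt{\log n}(\log\log n)^2)$.

We improve this bound to $O(\kappa\sqrt{\log(2+\varepsilon n^2/\kappa)}+w\sqrt{\log w})$, where $\kappa$ is the number of crossing edges that survive and $w\le n$ is the number of their endpoints. The same algorithm works when every pair has its own unknown probability. The cost is then $O(X\sqrt{1+I}+w\sqrt{\log w})$, where $X$ is the expected number of random edges and $I$ is the mutual information between the two ends of a random edge. In this general model, improving either the square root or the resulting degree threshold would improve the worst-case ratio of Arora, Rao and Vazirani. We prove analogous upper bounds for Multicut.

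## 1 Introduction

### 1.1 Overview

Balanced Cut asks us to split a graph into two large parts while cutting few edges. The best known worst-case guarantee is the bi-criteria $O(\sqrt{\log n})$-approximation of Arora, Rao and Vazirani [2]. To explain why instances from practice may be easier, Makarychev, Makarychev and Vijayaraghavan [14] introduced a model with adversarial clusters and random noise between them. They proved that a balanced cut of cost $O(\varepsilon n^2)$ can be found whenever the noise rate satisfies $\varepsilon\ge\sqrt{\log n}(\log\log n)^2/n$.

This guarantee is strong only if the planted cut really has about $\varepsilon n^2$ edges, spread evenly over the graph. Consider, for example, the e-mail graph of two companies. Messages between the companies may look random, but most of them involve a few employees, with very different levels of activity. To fit the model of [14], we must set $\varepsilon$ to the rate of the most active pair and treat the missing edges as deleted. Then $\varepsilon n^2$ can exceed the size of the cut by a polynomial factor. We therefore study a more general model.

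**Definition 1.1.** (SEMI-RANDOM MODEL WITH ARBITRARY RATES)

1. *The adversary picks a bisection $(S,V\setminus S)$ of $n$ vertices and a number $\varepsilon_{uv}\in[0,1]$ for each crossing pair.*
2. *Each crossing pair joins a set $E_R$ independently with probability $\varepsilon_{uv}$.*
3. *Having seen $E_R$, the adversary keeps any subset $F\subseteq E_R$ and adds any edges inside the two sides.*

*The algorithm receives only the resulting graph.*

The model of [14] is the *uniform* case $\varepsilon_{uv}=\varepsilon$. Write $\kappa=|F|$, and let $w\le n$ be the number of vertices incident to $F$.

**Informal Theorem.** *In the uniform model, with high probability, we find a cut with at least $n/3$ vertices on each side and cost*
$$O\Big(\kappa\sqrt{\log(2+\varepsilon n^2/\kappa)}+w\sqrt{\log w}\Big).$$

In particular, the cost is $O(\varepsilon n^2)$ already for $\varepsilon\ge\sqrt{\log n}/n$. More importantly, the bound refers to the cut that is actually present. Suppose that a $\theta$ fraction of the random edges survives and that $\kappa\ge n\sqrt{\log n}$. The algorithms of [14] and [2] come within a factor $O(\min\{1/\theta,\sqrt{\log n}\})$ of the planted cut. Ours comes within a factor $O(\sqrt{\log(2/\theta)})$.

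For arbitrary rates, let $X=\mathbb E|E_R|$. Draw an ordered pair $(u,v)$ with probability proportional to $\varepsilon_{uv}$, and let $I\le\log n$ be the mutual information between $u$ and $v$.

**Informal Theorem.** *For arbitrary rates, with high probability, the same algorithm finds a cut with at least $n/3$ vertices on each side and cost*
$$O\Big(X\sqrt{1+I}+w\sqrt{\log w}\Big).$$

If $\varepsilon_{uv}=\lambda_u\lambda_v$ on crossing pairs, then $I=1$ whatever the weights $\lambda_u$ are. So we get a constant factor approximation for noise with any degree profile, supported on any hidden set of vertices, provided its average degree on that set is at least $\sqrt{\log n}$. The cut may have far fewer than $n$ edges. For a degree-corrected block model with $r$ blocks, $I\le\log r$. Rates in $\{0,1\}$ give all worst-case instances, and there we recover the ratio of [2].

Section 6 shows that neither the square roots nor the degree threshold $\sqrt{\log n}$ can be improved without improving on [2]. The reduction for the threshold uses non-uniform rates. Whether the threshold can be lowered in the uniform model remains open.

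### 1.2 Prior Research

Feige and Kilian [8] studied planted bisections under a monotone adversary. The model of [14] gives the adversary full control inside the clusters. Cohen-Addad, d'Orsi and Mousavifar [6] obtained cost $O(\varepsilon n^2)$ in that model in almost linear time for $\varepsilon=\Omega((\log n\log\log n)^2/n)$, and asked what density a constant factor requires. Both [14] and [6] measure the cost against $\varepsilon n^2$.

The PIE model [15] allows any permutation-invariant noise, and the cost achieved there is $O(|E_R|+n\log^3n)$. It is incomparable with Definition 1.1. Its edges may be dependent, but they are placed at random positions after the clusters are fixed, and there is no adversarial deletion.

**Other Related Research.** Feige, Hajiaghayi and Lee [7] gave an $O(\sqrt{\log OPT})$-approximation for balanced vertex separators. Anand, Lee, Li and Saranurak [1] obtained ratios that depend only on the size of the optimal cut for Sparsest Cut and Small Set Expansion. Our ratio depends on the shape of the cut, and it can be constant for very large cuts. A recent preprint [16] gives an integrality gap of nearly $\sqrt{\log n}$ for the Sparsest Cut relaxation used in [2].

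**Comparison of Techniques.** We follow the hidden solution sparsification scheme of [14]: solve an SDP, cut the long edges, remove some balls, and repeat. Cutting long edges and taking a union bound over discretized SDP solutions go back to Kolla, Makarychev and Makarychev [12]. We also use region growing [13, 9], density nets [4], hyperplane hashing [10, 5], and the random partition of [3]. As in [7], we apply the structure theorem of [2] to a small set of points. The new ingredients are the rule that selects the balls, the notion of residue used to analyze it, and a sharper structural theorem.

### 1.3 Our Techniques

The algorithm of [14] removes the balls of the SDP metric that contain many vertices. Outside these balls, uniformly random edges are long. With arbitrary rates we would have to remove the balls that carry much noise, and we cannot tell which balls these are.

We instead remove the balls that are *expensive to cut out*. There are few of them, since each accounts for a noticeable share of the SDP value. A ball that carries much noise may be left behind. But then it is cheap to cut out, and in the analysis we make it a separate part of the hidden solution. In both cases the remaining graph has a much cheaper solution.

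The edges cut by this modification are not random, so we cannot sparsify the modified solution again. We therefore discard it, and in the next round we modify the planted solution afresh. Round $t$ loses a factor $O(2^t)$, whereas the modification costs only a quarter of the current SDP value. Hence the losses form a convergent series.

**Organization.** Section 2 contains definitions. Section 3 states the sparsification theorem and derives the algorithms. Section 4 proves that theorem. Section 5 analyzes the random edges, and Section 6 gives the reductions from the worst case.

## 2 Preliminaries

Graphs are simple and unweighted, $n=|V|$, logarithms are binary, and $y^+=\max\{y,0\}$. All hidden constants are absolute. As is customary, we treat semidefinite programs as solved exactly.

### 2.1 Partitions and Semi-random Models

For a partition $\mathcal P$ of $V$, let $\operatorname{cut}(\mathcal P,E)$ be the set of edges of $E$ that join different parts, and let $\operatorname{cost}(\mathcal P,E)$ be its size. Let $\partial_E Z$ be the set of edges of $E$ with exactly one endpoint in $Z$.

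**Definition 2.1.** *Let $\varepsilon_{uv}=\varepsilon_{vu}\in[0,1]$ vanish whenever $u$ and $v$ lie in the same part of $\mathcal P$. Let $E_R$ contain each pair $uv$ independently with probability $\varepsilon_{uv}$. Then $SR(\mathcal P,\varepsilon)$ is the random set of all graphs $(V,E)$ with $\operatorname{cut}(\mathcal P,E)\subseteq E_R$.*

We assume that $X=\sum_{\{u,v\}}\varepsilon_{uv}$ is positive, and put
$$a_u=\sum_v\varepsilon_{uv},\qquad \pi_u=\frac{a_u}{2X},\qquad \iota_{uv}=\log\frac{\varepsilon_{uv}}{2X\pi_u\pi_v},\qquad I=\sum_{\{u,v\}}\frac{\varepsilon_{uv}}X\,\iota_{uv}.$$
The last two definitions involve only pairs with $\varepsilon_{uv}>0$.

In the uniform case, $\iota_{uv}\le2$ for every partition $\mathcal P$. Indeed, if the largest part has $n'$ vertices, then $2X\le2\varepsilon n(n-n')$. Every vertex has $a_u\ge\varepsilon(n-n')$, and one endpoint of each crossing pair has $a_u\ge\varepsilon n/2$.

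### 2.2 SDP Metrics and Residues

An *SDP metric* on $V$ is a function $d(u,v)=\frac12\|\bar u-\bar v\|^2$, given by unit vectors $\bar u$, that satisfies the triangle inequality and is at most $1$. Distinct vertices may be at distance $0$. Every partition defines an SDP metric, with distance $0$ inside parts and $1$ between parts.

We write $\text{sdp-cost}(d,E)=\sum_{uv\in E}d(u,v)$ and $\operatorname{Ball}(Y,r)=\{u:d(u,Y)\le r\}$. An edge $uv$ lies in $\partial_E\operatorname{Ball}(Y,r)$ only for $r$ in an interval of length at most $d(u,v)$. Hence
$$\int_{r_0}^{r_0+\delta}|\partial_E\operatorname{Ball}(Y,r)|\,dr\ \le\sum_{uv\in E\text{ touching }\operatorname{Ball}(Y,r_0+\delta)}d(u,v).\tag{1}$$
In particular, we can find $r\in[r_0,r_0+\delta)$ for which the ball has at most $\text{sdp-cost}(d,E)/\delta$ boundary edges. We call this ball the *best ball* in that range.

The next notion replaces the geometric expansion of [14]. It does not refer to any measure on the vertices.

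**Definition 2.2.** (RESIDUE) *Let $F$ be a set of edges on $V$ and let $m\ge1$. The residue $x_F(m)$ is the least $x$ with the following property. For every SDP metric $d$ and every $\delta>0$, there is a set $N\subseteq V$ with $|N|\le m$ such that at most $x$ edges of $F$ have length at most $\delta/100$ and have no endpoint in $\operatorname{Ball}(N,\delta)$.*

Clearly $x_F(m)\le|F|$, and $x_F(m)=0$ if $F$ has a vertex cover of size at most $m$.

The residue does not increase when we restrict both $V$ and $F$ to a nonempty subset $Q\subseteq V$. To see this, fix a map $f:V\to Q$ that is the identity on $Q$. Extend a metric $d$ on $Q$ to $d(f(u),f(v))$, and replace the resulting set $N$ by $f(N)$.

For $p\in\{1/2,1\}$, define
$$j_t=2^{t/p},\qquad m_t=8^{j_t},\qquad \Psi_p(F)=|F|+\sum_{t\ge1}2^t\,x_F(m_t).$$
We use $p=1/2$ for Balanced Cut and $p=1$ for Multicut. Since $2^t=j_t^{\,p}$, we have for all $y\ge0$
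$$\sum_{t:\,j_t\le y}2^t\le2y^p.\tag{2}$$
Consequently, if $F$ has a vertex cover of size $\nu\ge1$, then
$$\Psi_p(F)=O\big(|F|\log^p(1+\nu)\big).\tag{3}$$

## 3 Hidden Solution Sparsification and Applications

Fix a family of *admissible* subsets of $V$ that is closed under taking subsets and has a polynomial-time membership test. A partition is admissible if all its parts are.

**Theorem 3.1.** (HIDDEN SOLUTION SPARSIFICATION) *Let $(V,E)$ be a graph, let $d$ be an SDP metric with $s=\text{sdp-cost}(d,E)$, and let $m\ge1$ and $\delta\in(0,1]$. Suppose that of any two disjoint balls $\operatorname{Ball}(u,2\delta)$ and $\operatorname{Ball}(v,2\delta)$, at least one is admissible. Then we can find in polynomial time a set $Y\subseteq V$ with $|Y|\le9m/\delta$ and the following property.*

*Let $E^+$ consist of the edges of $E$ that have length at most $\delta/100$ and no endpoint in $\operatorname{Ball}(Y,5\delta)$. For every admissible partition $\mathcal P$ and every $F\supseteq\operatorname{cut}(\mathcal P,E)$, there is an admissible partition $\mathcal P'$ with*
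$$\operatorname{cost}(\mathcal P',E^+)\le x_F(m)+s/4.$$

The proof is in Section 4.

### 3.1 Balanced Cut

The following is our main result. Terms with $\kappa=0$ or $w=0$ are read as $0$.

**Theorem 3.2.** *There is a randomized algorithm with expected polynomial running time for which the following holds. Let $\mathcal P$ be a partition of $V$ into parts of size at most $n/2$, and let the rates $\varepsilon_{uv}$ be arbitrary.*

*I. With probability at least $1-5/X$ over $E_R$, for every $G=(V,E)\in SR(\mathcal P,\varepsilon)$, the algorithm, given only $G$, returns a cut with at least $n/3$ vertices on each side and cost*
$$O\Big(\kappa\sqrt{\log(2+X/\kappa)}+\sum_{uv\in F}\sqrt{\iota_{uv}^+}+w\sqrt{\log w}\Big).\tag{4}$$
*Here $F=\operatorname{cut}(\mathcal P,E)$, $\kappa=|F|$, and $w$ is the number of vertices incident to $F$.*

*II. With probability at least $1-7/X$, for every such $G$ the cost is $O(X\sqrt{1+I}+w\sqrt{\log w})$.*

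*III. In the uniform case, with probability at least $1-7/n$, for every such $G$ the cost is $O(\varepsilon n^2+n\sqrt{\log n})$.*

We deduce it from a statement about all graphs.

**Theorem 3.3.** *There is a randomized algorithm with expected polynomial running time for which the following holds. If $G=(V,E)$ is any graph and $\mathcal P$ is any partition into parts of size at most $n/2$, then the algorithm, given only $G$, returns a cut with at least $n/3$ vertices on each side and cost $O(\Psi_{1/2}(\operatorname{cut}(\mathcal P,E)))$.*

Call a set admissible if it has at most $3n/4$ vertices. Two disjoint sets cannot both be inadmissible, so Theorem 3.1 applies. Our SDP minimizes $\text{sdp-cost}$ over the SDP metrics that satisfy
$$\sum_{v\in V}d(u,v)\ge n/4\qquad\text{for all }u\in V.\tag{5}$$
Every admissible partition gives a feasible solution. For rounding we use the following theorem.

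**Theorem 3.4.** (ARORA, RAO AND VAZIRANI [2]) *There are constants $c_1,c_2>0$ such that every SDP metric on $q$ points with $\sum_{u,v}d(u,v)\ge q^2/16$ contains two sets of at least $c_1q$ points each at distance at least $c_2/\sqrt{\log q}$. Such sets can be found in expected polynomial time.*

**Lemma 3.5.** *Let $d$ satisfy (5), let $|Y|\le M$, and let $\delta\le\min\{1/384,\ c_2/(13\sqrt{\log(32M)})\}$. Given $W\subseteq\operatorname{Ball}(Y,6\delta)$ with $|W|\ge7n/8$, we can find sets $W_1,W_2\subseteq W$, each of size at least $c_1n/2$, at distance at least $\delta$.*

*Proof.* Assign each vertex of $W$ to a nearest center in $Y$. Split the vertices of each center into groups of exactly $\lceil n/(32M)\rceil$ vertices, and discard the leftovers. At most $n/32$ vertices are discarded. So there are $q\le32M$ groups, and their union $W'$ has at least $27n/32$ vertices.

By (5) and $d\le1$, every $u$ satisfies $\sum_{v\in W'}d(u,v)\ge n/4-5n/32=3n/32$. Represent each group by a copy of its center. The average distance between these $q$ points is at least $3/32-12\delta\ge1/16$. Apply Theorem 3.4, and let $W_1,W_2$ be the unions of the corresponding groups. Each has at least $c_1|W'|$ vertices, and their distance is at least $13\delta-12\delta$. ∎

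Let $m_t=8^{4^t}$, $\delta_t=c_02^{-t}$ and $M_t=9m_t/\delta_t$. Then $\log(32M_t)\le4^t(4+\log(288/c_0))$. So we can fix a small constant $c_0>0$ such that $\delta_t$ and $M_t$ meet the condition of Lemma 3.5 for all $t\ge1$.

---

**Basic Balanced Cut Algorithm**

**Input:** a graph $(V,E)$. **Output:** one side of a cut.

Set $A=\varnothing$ and $E_1=E$. For $t=1,2,\dots$:

1. Solve the SDP for $(V,E_t)$. Let $d_t$ be the solution and $s_t$ its value. Balls and their boundaries below refer to $d_t$ and $E_t$.
2. If $m_t\ge n$, let $Y=V$. Otherwise obtain $Y$ from Theorem 3.1 applied to $E_t,d_t,m_t,\delta_t$. Let $B$ be the best ball around $Y$ with radius in $[5\delta_t,6\delta_t)$.
3. If $|A\cup B|>15n/16$, apply Lemma 3.5 to $W=B\setminus A$. Let $U$ be the best ball around $W_1$ with radius in $[0,\delta_t)$, and **return** $U\setminus A$.
4. If $n/16\le|A\cup B|\le15n/16$, **return** $A\cup B$.
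5. Otherwise, replace $A$ by $A\cup B$. Let $E_{t+1}$ consist of the edges of $E_t$ that have length at most $\delta_t/100$ and no endpoint in $B$.

---

**Analysis.** Let $\mathcal P$ be any admissible partition, and let $F=\operatorname{cut}(\mathcal P,E)$. We show that the output has $\Omega(n)$ vertices on each side and cost $O(\Psi_{1/2}(F))$.

At the start of each round, $|A|<n/16$ and no edge of $E_t$ touches $A$. So in step 3 we have $|W|\ge7n/8$ and $|Y|\le M_t$, and the lemma applies. The set $U\setminus A$ contains $W_1$ and avoids $W_2$. Thus the output is balanced in both step 3 and step 4. The algorithm stops at the latest when $m_t\ge n$, because then $B=V$. Let $T$ be the last round.

The output never splits $A$. An edge that is dropped in a round $t<T$ either lies inside $B$, or leaves $B$, or is longer than $\delta_t/100$. Edges of the first kind are not cut. There are at most $101s_t/\delta_t$ edges of the other two kinds. The edges of $E_T$ that are cut form the boundary of $U$ or of $B$, so there are at most $s_T/\delta_T$ of them. The total cost is therefore $O(\Sigma)$, where $\Sigma=\sum_{t\le T}2^ts_t$.

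We have $s_1\le|F|$. In every round $t<T$ we apply Theorem 3.1 to the *original* partition $\mathcal P$. Since $E_{t+1}\subseteq E^+$ and $\mathcal P'$ gives a feasible SDP solution, we get $s_{t+1}\le x_F(m_t)+s_t/4$. Multiplying by $2^{t+1}$ and summing gives
$$\Sigma\le2|F|+2\sum_{t}2^tx_F(m_t)+\Sigma/2.\tag{6}$$
Hence $\Sigma\le4\Psi_{1/2}(F)$.

*Proof of Theorem 3.3.* We improve the balance in the standard way [13]. Start with $Q=V$. While $|Q|>2n/3$, run the basic algorithm on $G[Q]$ and replace $Q$ by the larger side.

In each call, the parts of $\mathcal P$ restricted to $Q$ have size at most $n/2<3|Q|/4$. Residues do not increase under restriction, so each call cuts $O(\Psi_{1/2}(F))$ edges. Each call shrinks $Q$ by a constant factor, so there are $O(1)$ calls. At the end $n/3<|Q|\le2n/3$, and every edge leaving $Q$ was cut in some call. We return $(Q,V\setminus Q)$. ∎

*Proof of Theorem 3.2.* Parts I and II follow from Theorem 3.3 and the bounds on $\Psi_{1/2}$ in Corollary 5.2 below. For part III, recall that $I\le2$. If $X\ge n$, use part II. If $X<n$, then $|E_R|\le2n$ with probability at least $1-1/n$ by Chebyshev's inequality, and (3) gives $\Psi_{1/2}(F)=O(n\sqrt{\log n})$. ∎

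### 3.2 Multicut

In Multicut we are given terminal pairs and must find a cheap partition that separates every pair.

**Theorem 3.6.** *There is a randomized polynomial-time algorithm that returns a multicut of expected cost $O(\Psi_1(F))$, where $F=\operatorname{cut}(\mathcal P,E)$ and $\mathcal P$ is any multicut. In particular, with probability at least $1-5/X$, for every $G\in SR(\mathcal P,\varepsilon)$ and every set of terminal pairs separated by $\mathcal P$, the expected cost is*
$$O\Big(\kappa\log(2+X/\kappa)+\sum_{uv\in F}\iota_{uv}^++w\log w\Big).$$

In the uniform case this gives $O(X+n\log n)$ with high probability. The bound in [14] is $O(X+n\log n(\log\log n)^2)$.

*Proof.* A set is admissible if it contains no terminal pair. The SDP requires distance $1$ for each terminal pair. Let $m_t=8^{2^t}$ and $\delta=1/20$. All balls of radius at most $6\delta$ around single vertices are admissible.

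In round $t$, compute $d_t$, $s_t$ and $Y$ as in steps 1 and 2 above. Following [3], pick a uniform $r\in[5\delta,6\delta]$ and a uniform order on $Y$. Let $B=\operatorname{Ball}(Y,r)$, and assign each vertex of $B\setminus A$ to the first center within distance $r$. The resulting clusters are admissible, and they become parts of the output. Then perform step 5. We stop after the round with $m_t\ge n$, in which $B=V$.

Fix $uv\in E_t$, and rank the centers by their distance to $\{u,v\}$. Suppose that the center of rank $i$ is the first to capture an endpoint, and that it captures only one. Then $r$ lies in a fixed interval of length at most $d_t(u,v)$, and this center precedes all centers of smaller rank. This has probability at most $d_t(u,v)/(i\delta)$.

So the clusters of round $t$ cut $O(s_t\log(1+|Y|))=O(2^ts_t)$ edges of $E_t$ in expectation, given the earlier rounds. The round also drops $O(s_t)$ long edges. Inequality (6) holds for all random choices, so $\sum_t2^ts_t\le4\Psi_1(F)$. The second claim follows from Corollary 5.2. ∎

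## 4 Hidden Solution Sparsification Algorithm

---

**Sparsification Algorithm**

**Input:** $(V,E)$, $d$, $m$, $\delta$. **Output:** a set $Y$.

1. Call a vertex $z$ *thin* if, for some $r\in[\delta,2\delta]$, the set $\operatorname{Ball}(z,r)$ is admissible and has at most $s/(4m)$ boundary edges. Call all other vertices *thick*.
2. **Return** a maximal set $Y$ of thick vertices with pairwise distances greater than $4\delta$.

---

*Proof of Theorem 3.1.* There are at most $n$ distinct balls around each vertex, so the algorithm runs in polynomial time.

We first bound $|Y|$. The balls $\operatorname{Ball}(y,2\delta)$ for $y\in Y$ are disjoint, so at most one of them is inadmissible. Let $q$ be the number of admissible ones. If $\operatorname{Ball}(y,2\delta)$ is admissible, then so are all smaller balls around $y$. Since $y$ is thick, each such ball with radius in $[\delta,2\delta]$ has more than $s/(4m)$ boundary edges.

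An edge touches at most two of the disjoint balls. If $q>0$, summing (1) over the $q$ centers therefore gives
$$q\cdot\frac{\delta s}{4m}<2s.$$
This forces $s>0$ and $q<8m/\delta$. Thus $|Y|\le q+1\le9m/\delta$.

Now fix $\mathcal P$ and $F$. Let $N$ be the set given by Definition 2.2 for $F$, $m$, $d$ and $\delta$. Let $z_1,\dots,z_k$ be its thin vertices, and let $Z_1,\dots,Z_k$ be balls that witness their thinness. Define $\mathcal P'$ to consist of the sets
$$Z_i\setminus(Z_1\cup\dots\cup Z_{i-1})\quad(i\le k)\qquad\text{and}\qquad P\setminus(Z_1\cup\dots\cup Z_k)\quad(P\in\mathcal P).$$
This partition is admissible. The sets $\partial_EZ_i$ together contain at most $m\cdot s/(4m)=s/4$ edges.

Consider any other edge $e\in E^+$ that is cut by $\mathcal P'$. Its two endpoints belong to exactly the same sets $Z_i$. Since $e$ is cut, they belong to none. Therefore $e$ is cut by $\mathcal P$, and so $e\in F$. Moreover, no endpoint of $e$ is within distance $\delta$ of a thin vertex of $N$.

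Every thick vertex is within distance $4\delta$ of $Y$, and $e$ avoids $\operatorname{Ball}(Y,5\delta)$. So no endpoint of $e$ is within distance $\delta$ of a thick vertex either. Finally, $e$ has length at most $\delta/100$. By the choice of $N$, there are at most $x_F(m)$ such edges. ∎

## 5 Structural Theorem

We now bound the residues of all subsets of $E_R$ simultaneously. As before, $\kappa=|F|$ and $w$ is the number of vertices incident to $F$.

**Theorem 5.1.** *With probability at least $1-5/X$, for every $F\subseteq E_R$ and every integer $j\ge1$,*
$$x_F(8^j)\le18X2^{-j}+120w+|\{uv\in F:\iota_{uv}>j\}|.$$

*Proof.* For each $j$ we define two events, (7) and (8), whose failure probabilities add up to at most $5\cdot2^{-j}/X$. We then derive the inequality for this $j$ from these events. A union bound over $j$ completes the proof.

**Step 1: vertices of small expected degree.** Call $u$ *low* if $a_u<8^{-j}$. Let
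$$\xi=\sum_{u\text{ low}}(\deg_{E_R}(u)-1)^+.$$
Since $(k-1)^+\le\binom k2$, we have $\mathbb E\xi\le\sum_{u\text{ low}}a_u^2/2\le X8^{-j}$.

Inserting a pair $e$ into $E_R$ increases $\xi$ by $\Delta_e\in\{0,1,2\}$, the number of low endpoints of $e$ that have another edge. Thus $\mathbb E\Delta_e^2\le2\mathbb E\Delta_e\le4\cdot8^{-j}$. The Efron–Stein inequality gives $\operatorname{Var}\xi\le\sum_e\varepsilon_e\mathbb E\Delta_e^2\le4X8^{-j}$. By Chebyshev's inequality,
$$\xi\le2X2^{-j}\tag{7}$$
except with probability at most $4\cdot2^{-j}/X$.

**Step 2: a weighted union bound.** Let $V_j$ be the set of vertices that are not low, so that $|V_j|\le2X8^j$. A *labeling* is a map $\ell:W\to\{0,1\}^{54j}$ defined on some $W\subseteq V_j$. Let $K(\ell)$ be the set of pairs $\{u,v\}\subseteq W$ such that $\varepsilon_{uv}>0$, $\iota_{uv}\le j$, and the two labels differ in at most $9j$ positions. Put $\mu(\ell)=\sum_{uv\in K(\ell)}\varepsilon_{uv}$. The second event is that every labeling satisfies
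$$|E_R\cap K(\ell)|\le2^{j+1}\mu(\ell)+58|W|+4X2^{-j}+2.\tag{8}$$

For a fixed labeling, independence gives $\mathbb E\,2^{j|E_R\cap K(\ell)|}\le e^{2^j\mu(\ell)}\le2^{j2^{j+1}\mu(\ell)}$. By Markov's inequality, this labeling violates (8) with probability at most $2^{-j(58|W|+4X2^{-j}+2)}$. Furthermore,
$$\sum_\ell2^{-58j|W|}=(1+2^{-4j})^{|V_j|}\le e^{2X2^{-j}}\le2^{3X2^{-j}}.$$
So some labeling violates (8) with probability at most $2^{-X2^{-j}}4^{-j}\le2^{-j}/X$. Here we used $2^{-y}\le1/y$ for $y>0$.

**Step 3: from metrics to labelings.** Fix $E_R$ satisfying (7) and (8). Fix a nonempty $F\subseteq E_R$, an SDP metric $d$, and $\delta>0$.

Call $u$ *heavy* if $\pi(\operatorname{Ball}(u,\delta/2))\ge8^{-j}$, and *light* otherwise. Let $N$ be a maximal set of heavy vertices with pairwise distances greater than $\delta$. Their balls of radius $\delta/2$ are disjoint, so $|N|\le8^j$. Every vertex outside $\operatorname{Ball}(N,\delta)$ is light. It therefore suffices to count the edges of $F$ that have length at most $\delta/100$ and two light endpoints.

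At most $w+\xi$ edges of $F$ have a low endpoint. The edges with $\iota_{uv}>j$ appear in the claimed bound. Let $F'$ consist of the remaining edges to be counted, and let $W\subseteq V_j$ be the set of their endpoints. Then $|W|\le w$, and all vertices of $W$ are light.

The Gaussian kernel $e^{-\|\bar u-\bar v\|^2/\delta}=e^{-2d(u,v)/\delta}$ is positive semidefinite, so it is the Gram matrix of some unit vectors. A random hyperplane through the origin separates the vectors of $u$ and $v$ with probability proportional to the angle between them [10]. This probability is at most $1/12$ if $d(u,v)\le\delta/100$, because $e^{-0.02}>\cos15^\circ$. It is at least $1/3$ if $d(u,v)>\delta/2$, because $e^{-1}<\cos60^\circ$.

Let $\ell$ be the labeling of $W$ given by $54j$ independent random hyperplanes. By Markov's inequality, each edge of $F'$ lies in $K(\ell)$ with probability at least $1/2$. By Hoeffding's inequality [11], a pair at distance greater than $\delta/2$ lies in $K(\ell)$ with probability at most $e^{-2\cdot54j/36}\le8^{-j}$.

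Every pair in $K(\ell)$ satisfies $\varepsilon_{uv}\le2^{j+1}X\pi_u\pi_v$. Passing to ordered pairs, we get
$$\mathbb E_\ell\,\mu(\ell)\le2^jX\sum_{u\in W}\pi_u\Big(\pi(\operatorname{Ball}(u,\delta/2))+8^{-j}\Big)\le2X4^{-j}.$$
Inequality (8) holds for every $\ell$, so we may average it over $\ell$. This gives $|F'|/2\le8X2^{-j}+58w+2$. Since $w\ge2$, we conclude that $|F'|+w+\xi\le18X2^{-j}+120w$. ∎

**Corollary 5.2.** *With probability at least $1-5/X$, for every $F\subseteq E_R$ and $p\in\{1/2,1\}$,*
$$\Psi_p(F)=O\Big(\kappa\log^p(2+X/\kappa)+\sum_{uv\in F}(\iota_{uv}^+)^p+w\log^pw\Big).$$
*With probability at least $1-7/X$, every $F\subseteq E_R$ satisfies $\Psi_{1/2}(F)=O(X\sqrt{1+I}+w\sqrt{\log w})$.*

*Proof.* Let $F\neq\varnothing$. We have $x_F(m)\le\kappa$ for all $m$, and $x_F(m)=0$ for $m\ge w$. So Theorem 5.1 gives
$$x_F(8^j)\le\min\{\kappa,18X2^{-j}\}+120w\cdot\mathbf 1[8^j<w]+|\{uv\in F:\iota_{uv}>j\}|.$$
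Set $j=j_t$, multiply by $2^t$, and sum over $t$. By (2), the second term contributes $O(w\log^pw)$, and the third contributes at most $2\sum_{uv\in F}(\iota^+_{uv})^p$.

For the first term, let $y=2\log(2+X/\kappa)$. The indices with $j_t\le y$ contribute at most $2\kappa y^p$. For $j>y$ we have $X2^{-j}\le\kappa2^{-j/2}$, so the other indices contribute at most $18\kappa\sum_jj^p2^{-j/2}=O(\kappa)$. This proves the first claim.

For the second claim, the inequality $\log z\le z$ gives
$$\sum_{\{u,v\}}\varepsilon_{uv}(-\iota_{uv})^+\le\sum_{\{u,v\}}2X\pi_u\pi_v\le X.$$
Hence $\sum_{\{u,v\}}\varepsilon_{uv}\iota_{uv}^+\le X(1+I)$. So $J=\sum_{uv\in E_R}\sqrt{\iota_{uv}^+}$ has variance at most $X(1+I)$ and, by Cauchy–Schwarz, mean at most $X\sqrt{1+I}$.

By Chebyshev's inequality, each of the bounds $J\le2X\sqrt{1+I}$ and $|E_R|\le2X$ fails with probability at most $1/X$. When both hold, $\kappa\sqrt{\log(2+X/\kappa)}\le2\kappa+X\le5X$, and the second claim follows from the first. ∎

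## 6 Reductions from the Worst Case

By a *worst-case $\alpha$-approximation* we mean a randomized polynomial-time algorithm that, on any graph with an even number $h$ of vertices, finds with constant probability a cut with at least $h/3$ vertices on each side and cost at most $\alpha\cdot OPT$. Here $OPT$ is the cost of a minimum bisection.

**Theorem 6.1.** *I. Suppose that some algorithm satisfies part I of Theorem 3.2 with the square root in the first or in the second term of (4) replaced by a nondecreasing function $g(y)=o(\sqrt y)$. Then there is a worst-case $o(\sqrt{\log h})$-approximation.*

*II. Let $1\le D(n)\le\sqrt{\log n}$. Consider rates that equal $D(n)/k$ on $L\times R$ and $0$ elsewhere, where $L$ and $R$ are sets of size $k\ge D(n)$ on opposite sides of a bisection. Suppose that some polynomial-time algorithm has the following guarantee for all such rates and all large $n$. With probability at least $9/10$ over $E_R$, on every $G\in SR(\mathcal P,\varepsilon)$ it finds a cut of cost $O(X)$ with at least $n/3$ vertices on each side. Then there is a worst-case $O(D(h^5))$-approximation.*

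For the rates in part II we have $I=1$, $X=D(n)k$ and $w\le2k$. So Theorem 3.2 provides such an algorithm for $D(n)=\sqrt{\log n}$.

*Proof.* Let $H$ be a graph on $h$ vertices, with $h$ large. We may assume $OPT\ge1$, since a bisection of cost $0$ can be found by dynamic programming over the components.

Replace each vertex of $H$ by a clique of size $h^4$, so that $n=h^5$. For each edge of $H$, reserve $h$ private vertices in each of its two cliques. Join the two reserved sets by a perfect matching to obtain a graph $G_1$, or by a complete bipartite graph to obtain $G_2$. An optimal bisection of $H$ gives a bisection of $G_i$ whose cut $F$ has $\kappa=h^iOPT$ edges.

A cut of $G_i$ that splits no clique is a cut of $H$ with the same balance and $h^{-i}$ times the cost. A cut that splits a clique costs at least $h^4-1$, which is at least $h^i$ times the cost of any bisection of $H$. So a balanced cut of $G_i$ of cost $\alpha\kappa$ yields an $\alpha$-approximation for $H$.

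I. In $G_2$ we have $w=2\kappa/h$, so $w\sqrt{\log w}=O(\kappa)$. If the first term is improved, give rate $1$ to all crossing pairs. Then $\iota_{uv}=1$ and $X/\kappa\le n^2$. If the second term is improved, give rate $1$ to the pairs in $F$ and rate $0$ to all others. Then $X=\kappa$ and $\iota_{uv}\le\log(2\kappa)$. In both cases $E_R$ is deterministic and $X>5$. So the algorithm finds a cut of cost $O(\kappa)\cdot(1+g(O(\log h)))=o(\kappa\sqrt{\log h})$.

II. In $G_1$ the set $F$ is a matching. Extend its endpoints on the two sides to sets $L,R$ of size $k=8\kappa$. This is possible because $8\kappa\le2h^3\le n/2$. Also $k\ge D(n)$.

The random set $E_R\subseteq L\times R$ contains a matching of size $\kappa$ with probability at least $9/10$. Indeed, match the vertices of $L$ greedily. While fewer than $\kappa$ are matched, the next vertex finds a free partner with probability at least $1-e^{-7/8}>1/2$. By Hoeffding's inequality, the process fails with probability at most $e^{-9\kappa/4}$.

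Sample $E_R$ conditioned on containing such a matching. Let $\Gamma$ be the group of permutations that permute $L$, permute $R$, and fix all other vertices. Choose $\tau$ uniformly among the elements of $\Gamma$ with $\tau(F)\subseteq E_R$. The law of $E_R$ is invariant under $\Gamma$, so $\tau$ is uniform in $\Gamma$.

Let $\rho$ be an independent uniform permutation of $V$. For every fixed $\rho$, the graph $\rho\tau(G_1)$ is an instance of the model relabeled by $\rho$, with random edges $\rho(E_R)$. So with probability at least $8/10$ the algorithm finds in it a balanced cut of cost $O(X)=O(D(n)\kappa)$. Finally, $\rho\tau$ is a uniform permutation of $V$. Hence it suffices to run the algorithm on a randomly relabeled copy of $G_1$, which we can produce without knowing the optimal bisection. ∎
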